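# A Two-Sided Renewal Theorem and the Speed of Regenerative Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Regenerative Rejection Sampling (RRS) converges exponentially fast when its weights are spread-out and light-tailed, but the coupling proof of this fact does not identify the rate. We determine the distance to stationarity of a renewal process at every time, up to absolute constants in the prefactor and in the time variable.

Let the cycle length $W$ have finite mean $\mu$. Let $\gamma(t)$ be the infimum of the real parts of the non-zero roots of $\mathbb E e^{z\min(W,t)}=1$, and put $D(t)=\mathbb E[W;W>t]/\mu+e^{-2t\gamma(t)}$. Consider the worst total variation distance of the residual life from its limit, over initial delays with at most twice the stationary density. With no further assumption, it lies between $D(2t)/20$ and $160D(t/18)$. If $W$ has a density bounded by $B$, bounds of the same form hold for the worst zero-delayed regenerative process, with a factor $\sqrt{B\mu}$ in the upper bound.

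We deduce explicit exponential rates from the characteristic function of $W$. For log-concave cycle lengths with variance $\sigma^2$, the mixing time is of order $\mu^3/\sigma^2$.

Finally, we prove a sharp speed limit. For non-lattice weights of finite variance, the error $e(t)$ of RRS satisfies $\liminf_{t\to\infty} -\log e(t)/(t\log t)\le 2\mu/\mathbb E W^2$. Equality holds exactly when the tail of $W$ is a rescaled Dickman function.

# 1. Introduction

Many Monte Carlo methods turn independent draws from a proposal density $g$ into a draw from a target density $f$, of which only a multiple $f_\propto$ can be evaluated. Rejection Sampling needs a known bound on the weight $f_\propto/g$. The Independence Sampler can be run without one, but it converges geometrically only if such a bound exists [18].

Regenerative Rejection Sampling, analysed by Bozzi [7], avoids this restriction. It adds up the weights $W_i=f_\propto(X_i)/g(X_i)$ of successive proposals and returns the proposal at which the sum first exceeds a threshold $t$. The output is the state at time $t$ of a regenerative process with cycle lengths $W_i$. Jump processes built from weighted samples in this way were also studied in [16].

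By renewal theory, the error is $O(e^{-\varepsilon t})$ for some $\varepsilon>0$ if the weights are spread-out and have an exponential moment. As [7] points out, the proof offers no usable value of $\varepsilon$. It therefore says neither how to choose $t$ nor whether RRS is faster than the Independence Sampler.

The underlying question belongs to renewal theory: given the interarrival law and a time $t$, how far is the process from stationarity? Earlier work, reviewed in Section 2.2, gives asymptotic answers with constants that depend on the law, or explicit upper bounds with no matching lower bound for the given law.

We give an answer with matching bounds and numerical constants. One truncates the cycles at $t$ and keeps two quantities: the mass that was cut off, and the leading root of the truncated characteristic equation. For starts with at most twice the stationary density, these two quantities determine the distance for every law with finite mean. For the zero-delayed start they do so when the law has a bounded density, up to a factor depending on that bound.

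We also find that convergence can be faster than exponential. Among non-lattice laws of finite variance, we identify the best possible speed and the only law, up to scale, that attains it.

## 1.1 General Outline

- Chapter 2 defines the distances and reviews earlier work.
- Chapter 3 proves the two-sided renewal theorem, Theorem 3.4.
- Chapter 4 replaces the complex roots by the characteristic function and derives explicit exponential rates.
- Chapter 5 proves the speed limit and its equality case, Theorem 5.2.
- Chapter 6 treats bounded and log-concave densities and compares RRS with the Independence Sampler.
- Chapter 7 summarizes the results and their limits.

# 2. Distance to Stationarity: Background

We fix notation and collect some elementary inequalities. The standard facts about renewal processes used below are in [1, Chapters V–VII].

## 2.1 Basic Definitions and Results

Let $W,W_1,W_2,\dots$ be i.i.d. with law $F$ on $(0,\infty)$ and mean $\mu<\infty$. Write
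$$\bar F=1-F,\qquad \mu_2=\mathbb EW^2,\qquad \sigma^2=\mu_2-\mu^2 .$$
Under $\mathbb P_\nu$ the epochs are $T_n=T_0+W_1+\dots+W_n$, where the delay $T_0\sim\nu$ is independent of the cycles. We write $\mathbb P_x$ when $T_0=x$.

Set $N(t)=\inf\{n:T_n>t\}$. The residual life is $R(t)=T_{N(t)}-t$, and for $t\ge T_0$ the age is $E(t)=t-T_{N(t)-1}$. The renewal measure is $U=\sum_{n\ge0}F^{*n}$. We also use the laws
$$F_0(dx)=\frac{\bar F(x)}{\mu}\,dx,\qquad F_1(dx)=\frac x\mu\,F(dx).$$
Both $R$ and $E$ are Markov processes with invariant law $F_0$, and $\mu\,F_0*U$ is Lebesgue measure on $[0,\infty)$. Let $P_t$ be the semigroup of $R$.

The total variation distance $\|\cdot\|$ is the supremum over events. Unless stated otherwise, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

**Definition 2.1.** The *warm-start distance*, the *zero-delayed distance* and the *RRS error* are
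$$\alpha(t)=\sup_{\nu\le 2F_0}\|\nu P_t-F_0\|,\qquad d(t)=\|\mathbb P_0(E(t)\in\cdot)-F_0\|,\qquad e(t)=\|\mathbb P_0(W_{N(t)}\in\cdot)-F_1\|.$$
The supremum is over probability measures $\nu$.

By the Markov property, $\alpha$ and $d$ are nonincreasing. For a regenerative process with i.i.d. cycles, the conditional law of the state given the age does not depend on the time. Hence $d(t)$ is the largest distance to stationarity among all zero-delayed regenerative processes with cycle length law $F$. In particular, $e(t)\le d(t)$.

For RRS we assume that $f$ and $g$ vanish on the same set. The ratio of the output density to $f$ is then a function of the weight alone. Thus $e(t)$ is exactly the total variation distance between the output and the target.

**Lemma 2.2.** *For all $s,t\ge0$:*

1. *$\bar F_0(t)+t\bar F(t)/\mu=\bar F_1(t)\le2\bar F_0(t/2)$.*
2. *$\bar F_0(t)\le d(t)$ and $\bar F_0(t)\le2\alpha(t)$.*
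3. *$\alpha(2t)\le3d(t)$ and $d(s+t)\le\|\delta_0P_s-F_0\|+\bar F_0(t)$.*
4. *If $\nu\le KF_0$ is a probability measure, then $\|\nu P_t-F_0\|\le K\alpha(t)$.*
5. *If $G$ is complex-valued and $|G|\le1$, then $\int|P_tG-F_0(G)|\,dF_0\le8\alpha(t)$.*

*Proof.* For 1, use $\mu\bar F_0(t)=\mathbb E(W-t)_+$ and the inequality $w\le2(w-t/2)$ for $w>t$.

The first part of 2 holds because $E(t)\le t$ under $\mathbb P_0$. For the second, take $\nu=(1+h)F_0$, where $h=0$ on $[0,t]$, $h=\pm1$ elsewhere, and $F_0(h)=0$. Then $\nu P_t-F_0$ is a translate of $hF_0$.

For 3, a delay at most $t$ leaves a distance at most $d(t)$ at time $2t$. Larger delays have probability at most $2\bar F_0(t)\le 2d(t)$. For the second inequality, couple $R(s)$ optimally with the residual life of a stationary process, and use the same later cycles. The ages at time $s+t$ agree whenever the two residual lives agree and are at most $t$.

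For 4, apply the definition of $\alpha$ to $(1-1/K)F_0+\nu/K$.

For 5, let $h$ be real with $|h|\le1$, and put $\nu=(1+(h-F_0(h))/2)F_0$. Then
$$\Big|\int h\,(P_tG-F_0(G))\,dF_0\Big|=2\,|(\nu P_t-F_0)(G)|\le4\alpha(t).$$
Apply this to the real and imaginary parts of the conjugate phase of $P_tG-F_0(G)$. ∎

For a measure $\eta$, write $\hat\eta(z)=\int e^{zx}\eta(dx)$. Put
$$\varphi(\omega)=\hat F(i\omega),\qquad a(z)=\hat F_0(z),\qquad \psi(z)=\frac{\hat F(z)-1}{\mu}=z\,a(z),\qquad \Phi=\frac{a'}a .$$
Then $\psi'=\hat F_1$, and the zeros of $a$ are the non-zero roots of $\hat F(z)=1$.

**Lemma 2.3.** *If $z=-x+i\omega$ with $x>0$, then $|\psi(z)|\ge x\,a(-x)$ and $|\Phi(z)|\le2/x$.*

*Proof.* We have $|1-\hat F(z)|\ge1-\hat F(-x)=\mu x\,a(-x)$. Since $ve^{-v}\le1-e^{-v}$, we also have $|\psi'(z)|\le a(-x)\le|\psi(z)|/x$. Finally, $\Phi=\psi'/\psi-1/z$. ∎

We will use Harnack's inequalities. If $v\ge0$ is harmonic on the disc of centre $z_0$ and radius $r_1$, and $|z-z_0|\le r<r_1$, then
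$$v(z)\le\frac{r_1+r}{r_1-r}\,v(z_0),\qquad|\nabla v(z)|\le\frac{2r_1}{(r_1-r)^2}\,v(z_0).\tag{2.1}$$
Note also that $|\nabla\log|a||=|\Phi|$ away from the zeros of $a$.

## 2.2 Known Results

For a fixed light-tailed law, it is classical that the roots of $\hat F(z)=1$ govern the asymptotic rate [8, 22]. Coupling [14] and Banach algebra methods [19] give rates under weaker tail assumptions. The constants in these results depend on the law.

Explicit upper bounds in discrete time are due to Baxendale [4] and Bednorz [5], and to Berenhaut and Lund [6] under hazard rate conditions. In continuous time, the closest work is that of Bardet, Christen and Fontbona [2]. They obtain computable exponential bounds by coupling, from an exponential moment and a uniform component. Recent bounds based on Lorden's inequality are in [13]. To our knowledge, no earlier result gives matching upper and lower bounds, with absolute constants, for each individual law.

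Our proof borrows two ideas. Passing from bounds on a transform to decay in time by Plancherel's theorem is the method of quantitative Gearhart–Prüss theorems [11]. Truncating return times at a level that depends on $t$ was used by Melbourne [17] for slowly mixing flows. The step that makes the constants absolute is Lemma 3.2. It uses the positivity of $F$ to turn the absence of roots into a lower bound that is uniform in the frequency.

# 3. The Two-Sided Renewal Theorem: The Truncation Proof

We first treat bounded cycles and then remove the bound.

**Definition 3.1.** For $t>0$, let
$$\gamma(t)=\inf\{\operatorname{Re}z:\ z\ne0,\ \mathbb Ee^{z(W\wedge t)}=1\},\qquad D(t)=\bar F_1(t)+e^{-2t\gamma(t)}.$$

Clearly $\gamma(t)\ge0$. It is also finite. Indeed, a zero-free entire function of exponential type is an exponential, and the transform of a density is not one.

## 3.1 Bounded Cycles

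Throughout this section we assume that $W\le t$, and that $a$ has no zero in the half-plane $\operatorname{Re}z<3\lambda$, where $\lambda>0$. Put $A=10e^{4\lambda t}$.

**Lemma 3.2.** *Let $z_0=-\lambda+i\omega$ with $\omega\in\mathbb R$. If $|z-z_0|\le2\lambda$, then*
$$|a(z)|\ge A^{-2}|a(z_0)|,\qquad|\Phi(z)|\le\frac{2\log A}\lambda .$$

*Proof.* We claim that $|a(z)|\le A|a(z_0)|$ on the disc $|z-z_0|<4\lambda$. On this disc, $|a|$ and $|\psi'|$ are at most $e^{3\lambda t}$. Lemma 2.3 gives $|\psi(z_0)|\ge\lambda e^{-\lambda t}$.

If $|z_0|\le8\lambda$, then $|a(z_0)|\ge e^{-\lambda t}/8$, and the claim follows. If $|z_0|>8\lambda$, then $|z|\ge|z_0|/2$ and
$$|\psi(z)|\le|\psi(z_0)|+4\lambda e^{3\lambda t}\le5e^{4\lambda t}|\psi(z_0)|,$$
which again gives the claim.

Thus $v=\log(A|a(z_0)|/|a|)$ is nonnegative and harmonic on the disc, and $v(z_0)=\log A$. Apply (2.1) with $r_1=4\lambda$ and $r=2\lambda$. ∎

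**Proposition 3.3.** *Let the delay law $\nu$ be supported in $[0,t]$. Suppose that $\mu\,\nu*U$ has a density $y\le K$, where $K\ge4$. Then for $s\ge t$,*
$$\Delta(s):=\|\mathbb P_\nu(E(s)\in\cdot)-F_0\|\le80\sqrt K\,e^{-\lambda(s-12t)}.$$

*Proof.* Let $\eta=\nu-F_0$. For $\operatorname{Re}z<0$,
$$Z(z):=\int_0^\infty e^{zs}(y(s)-1)\,ds=-\frac{\hat\eta(z)}{z\,a(z)}.$$
Since $\hat\eta(0)=0$, the right side is analytic on $\operatorname{Re}z<3\lambda$.

Fix $x\in[-\lambda,\lambda]$, and write $z=x+i\omega$ and $z_0=-\lambda+i\omega$. The measure $\eta_x(dv)=e^{(x+\lambda)v}\eta(dv)$ satisfies $\hat\eta_x(z_0)=\hat\eta(z)$ and $|\eta_x|\le e^{2\lambda t}(\nu+F_0)$. By Lemma 3.2,
$$|Z(z)|\le A^2\,\frac{|z_0|}{|z|}\,\Big|\frac{\hat\eta_x(z_0)}{\psi(z_0)}\Big|.\tag{3.1}$$
Up to sign, the last quotient is the transform of $\mu\,\eta_x*U$ at $z_0$. This measure has a density of modulus at most $e^{2\lambda t}(y+1)$. Plancherel's theorem and Lemma 2.3 give
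$$\begin{aligned}\frac1{2\pi}\int\Big|\frac{\hat\eta_x(z_0)}{\psi(z_0)}\Big|^2d\omega&\le e^{4\lambda t}(K+1)\int_0^\infty e^{-2\lambda s}(y(s)+1)\,ds\\&\le\frac{2e^{4\lambda t}(K+1)}{|\psi(-2\lambda)|}\le\frac{(K+1)e^{6\lambda t}}\lambda .\end{aligned}\tag{3.2}$$

For $|\omega|\ge\lambda$ we have $|z_0|/|z|\le\sqrt2$, and $Z$ is bounded on the square $|x|,|\omega|\le\lambda$. So the $L^2$ norms of $Z$ on the lines $\operatorname{Re}z=x$ are uniformly bounded for $|x|\le\lambda$. For $x\le-\lambda$ the same follows directly from Plancherel's theorem.

Hence $Z$ lies in the Hardy space $H^2$ of the half-plane $\operatorname{Re}z<\lambda$. By the Paley–Wiener theorem [20, Theorem 19.2] and the uniqueness of Laplace transforms, $e^{\lambda s}(y(s)-1)$ is square integrable, with Fourier transform $Z(\lambda+i\omega)$. On that line $|z|=|z_0|$, so (3.1) and (3.2) yield
$$\int_0^\infty e^{2\lambda s}|y(s)-1|^2ds\le\frac{10^4(K+1)e^{22\lambda t}}\lambda .$$

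For $s\ge t$, the law of $E(s)$ is $y(s-v)F_0(dv)$. Therefore $\Delta(s)=\frac12\int|y(s-v)-1|\,F_0(dv)$, and Jensen's inequality gives
$$\int_t^\infty e^{2\lambda s}\Delta(s)^2ds\le\frac{2500(K+1)e^{24\lambda t}}\lambda .$$
Since $\Delta$ is nonincreasing on $[t,\infty)$,
$$\Delta(s)^2\,(e^{2\lambda s}-e^{2\lambda t})\le5000(K+1)e^{24\lambda t}.$$
We conclude by using $\Delta\le1$ and $5000(K+1)+1\le6400K$. ∎

## 3.2 Arbitrary Cycles

**Theorem 3.4 (Two-sided renewal theorem).** *Let $F$ be any law on $(0,\infty)$ with finite mean. For every $t>0$,*
$$\tfrac1{20}D(2t)\le\alpha(t)\le160\,D(t/18)\qquad\text{and}\qquad d(t)\ge\tfrac1{60}D(4t).$$
*If $F$ has a density bounded by $B$, then also*
$$d(t)\le230\sqrt{B\mu}\;D(t/18).$$
*More precisely, whenever $s\ge12t$,*
$$\alpha(s)\le\frac{2s}t\bar F_1(t)+160\,e^{-\gamma(t)(s-12t)/3}.\tag{3.3}$$
*In the bounded density case, (3.3) holds for $d(s)$ with $230\sqrt{B\mu}$ in place of $160$.*

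*Proof.* A tilde denotes objects built from $\tilde W=W\wedge t$. Thus $\tilde\mu=\mu F_0(t)$, and $\tilde F_0$ is $F_0$ conditioned on $[0,t]$. Put $\epsilon=\bar F_1(t)$.

*Step 1: truncation.* In proving (3.3) and its analogue for $d$, we may assume $\epsilon\le1/4$ and $\gamma(t)>0$. Otherwise the bounds exceed one; here we use that $B\mu\ge1/2$.

Let $\nu$ be a delay law with $\nu(t,\infty)\le2\epsilon$, and let $\tilde\nu\le2\nu$ be $\nu$ conditioned on $[0,t]$. Couple the two delays optimally, and give the second process the cycles $W_n\wedge t$. The epochs then agree up to and including the first one after $s$, except with probability at most
$$2\epsilon+\bar F(t)\,\tilde U([0,s])\le2\epsilon+\bar F(t)\frac{s+t}{\tilde\mu}\le2\epsilon+\frac43\Big(\frac st+1\Big)\epsilon .$$
Here we used Wald's identity and Lemma 2.2(1). Adding $\|\tilde F_0-F_0\|\le\epsilon$, the total cost of truncation is at most $2s\epsilon/t$.

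It remains to apply Proposition 3.3 to the truncated process, with $\lambda=\gamma(t)/3$.

*Step 2: warm start.* If $\nu\le2F_0$, then $\tilde\nu\le4\tilde F_0$, so we may take $K=4$. The distance for the residual life is at most the distance for the age. This proves (3.3).

*Step 3: zero delay.* Regard the first cycle as a delay with law $\nu=F$. Then $\nu(t,\infty)\le\epsilon$, and $\tilde\nu$ has a density at most $2B$.

Let $q<t$ be a median of $F$. Let $F'$ be the restriction of $F$ to $[0,q]$, and put $U_2=\sum_{n\ge0}(\tilde F-F')^{*n}$, which has mass $2$. As in Stone's decomposition [1, Chapter VII],
$$\tilde U=U_2+U_2*F'*\tilde U .$$
Every interval of length $q$ has $\tilde U$-measure at most $\tilde U([0,q])\le\sum_{n\ge0}2^{-n}=2$. So $F'*\tilde U$ has a density at most $2B$, and $\tilde\nu*\tilde U$ has a density at most $8B$.

We may therefore take $K=8B\mu\ge4$, and $80\sqrt8<230$. Setting $s=18t$ gives both upper bounds in terms of $D$.

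*Step 4: lower bounds.* Let $z\neq0$ satisfy $\mathbb Ee^{z\tilde W}=1$, and put $\beta=\operatorname{Re}z\ge 0$. The function $G(x)=e^{zx-\beta t}\mathbb I(x\le t)$ satisfies $|G|\le1$ and $F_0(G)=0$.

Start from a delay $x\le t$. The martingale $e^{z\tilde T_n}$ is bounded up to time $\tilde N(t)$. Optional stopping gives
$$|\mathbb E_xG(\tilde R(t))|=|e^{z(x-t)-\beta t}|\ge e^{-2\beta t}.$$
Moreover, $R(t)=\tilde R(t)$ unless a cycle longer than $t$ begins in $[0,t]$. Under $\mathbb P_{F_0}$ this has probability at most $t\bar F(t)/\mu$. By parts 5 and 1 of Lemma 2.2,
$$8\alpha(t)\ge\int|P_tG|\,dF_0\ge F_0(t)e^{-2\beta t}-\frac{2t\bar F(t)}\mu\ge e^{-2\beta t}-2\bar F_1(t).$$
Now let $\beta$ approach $\gamma(t)$, and use $\bar F_1(t)\le4\alpha(t/2)$. We obtain
$$D(t)\le8\alpha(t)+3\bar F_1(t)\le20\,\alpha(t/2).$$
Finally, $D(4t)\le20\alpha(2t)\le60d(t)$. ∎

**Example 3.5.** For $F=\mathrm{Exp}(1)$, the non-zero roots solve $\int_0^te^{(z-1)x}dx=0$. They are $1+2\pi ik/t$ for integers $k\ne0$. Hence $\gamma(t)=1$ and $D(t)=(1+t)e^{-t}+e^{-2t}$, while $d(t)=e^{-t}$.

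# 4. Computing the Rate

This chapter expresses the result through quantities on the real line.

**Definition 4.1.** The *tail scale* and the *relaxation scale* of $F$ are
$$\ell=\inf\{s>0:\mathbb E[We^{W/s}]\le2\mu\},\qquad\tau=\ell+\sup_{|\omega|\ge1/\ell}\frac\mu{|1-\varphi(\omega)|}.$$
We set $\tau=\infty$ if $\ell=\infty$. We write $\tau(t)$ for the relaxation scale of the law of $W\wedge t$.

If $\ell<\infty$, then for $0\le x\le1/\ell$,
$$\ell\ge\frac{\mu_2}{\mu\log2}\ge\mu,\qquad\bar F_1(t)\le2e^{-t/\ell},\qquad\hat F(x)\le1+2\mu x,\qquad a(x)\le1+\frac{x\ell}2.\tag{4.1}$$
The first two bounds follow from the inequalities of Jensen and Markov. The last two follow by integrating $\psi'(x)\le1+x\ell$, which holds by convexity.

## 4.1 Removing the Roots

**Lemma 4.2.** *If $\bar F_0(t)<1/4$, then $\gamma(t)\ge1/(2\tau)-\bar F(t)/\mu$.*

*Proof.* Let $z=x+i\omega\ne0$ be a root of the truncated equation with $0\le x<1/(2\tau)$. Then $\int_0^te^{zv}F_0(dv)=0$.

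Suppose that $|\omega|<1/\ell$. We have $|e^{zv}-1|\le(e^{xv}-1)+(e^{|\omega|v}-1)$. By (4.1), the integral is then within $1/4+1/2+\bar F_0(t)<1$ of $1$, a contradiction.

So $|\omega|\ge1/\ell$, and
$$\frac\mu\tau\le|1-\varphi(\omega)|\le2\bar F(t)+\big|\mathbb E\big(e^{z(W\wedge t)}-e^{i\omega(W\wedge t)}\big)\big|\le2\bar F(t)+2\mu x .\qquad∎$$

**Theorem 4.3.** *Let $F$ have finite mean, let $t>0$, and put $u=t/\tau(t)$. Then*
$$u/2\le t\gamma(t)\le Cu\log(2+u).$$
*Consequently,*
$$\bar F_1(t)+e^{-2Cu\log(2+u)}\le D(t)\le\bar F_1(t)+e^{-u}.$$

*Proof.* The first display involves only $W\wedge t$, so assume $W\le t$. Its left inequality is Lemma 4.2.

For the right inequality, assume $\gamma(t)>0$ and put
$$\lambda=\gamma(t)/3,\qquad J=\log10+4\lambda t,\qquad \delta=\frac{\lambda}{1+\log J}.$$
Lemma 3.2 gives $|\Phi|\le2J/\lambda\le2J/\delta$ on the strip $|\operatorname{Re}z|\le\lambda$. Lemma 2.3 gives $|\Phi|\le2/\delta$ on the line $\operatorname{Re}z=-\delta$. By Hadamard's three-lines theorem,
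$$|\Phi(z)|\le\frac2\delta\,J^{2\delta/\lambda}\le\frac{15}\delta\qquad\text{for }|\operatorname{Re}z|\le\delta .$$

Take $x=\delta/50$. Then $\hat F_1(x)=a(x)(1+x\Phi(x))\le1.3e^{0.3}<2$, so $\ell\le1/x$. For $|\omega|\ge1/\ell\ge x$, Lemma 2.3 gives
$$|\psi(i\omega)|\ge e^{-0.3}|\omega|\,|a(-x+i\omega)|\ge\frac{e^{-0.3}}{\sqrt2}\,x\,a(-x)\ge\frac{e^{-0.6}}{\sqrt2}\,x\ge\frac x3 .$$
Thus $\tau\le4/x=600(1+\log J)/\gamma(t)$.

With $v=t\gamma(t)$, this implies $v\le Cu\log(2+v)$, which suffices if $v\le2$. If $v>2$, it gives $v\le Cu^2$ with a larger constant, and hence $\log(2+v)\le C\log(2+u)$. ∎

Remark 5.3 shows that the logarithm cannot be removed.

## 4.2 Exponential Rates

We need a lower bound from a single frequency, and a way to pass from a warm start to zero delay.

**Lemma 4.4.** *For $\omega\ne0$ and $t\ge0$,*
$$1\le8\alpha(t)+\Big(t+\frac1{|\omega|}\Big)\frac{|1-\varphi(\omega)|}\mu .$$

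*Proof.* Let $G(x)=e^{i\omega x}$. We have
$$e^{i\omega T_{N(t)}}-e^{i\omega T_0}=\sum_{n\ge0}\mathbb I(T_n\le t)\,e^{i\omega T_n}(e^{i\omega W_{n+1}}-1).$$
Taking expectations gives $|e^{i\omega t}P_tG(x)-G(x)|\le|1-\varphi(\omega)|\,\mathbb E_xN(t)$. Integrate against $F_0$ and use $\mathbb E_{F_0}N(t)=t/\mu$. The claim now follows from Lemma 2.2(5) and the identity $|F_0(G)|=|1-\varphi(\omega)|/(\mu|\omega|)$. ∎

Consider the condition
$$F^{*k}\ge p\,\delta_b*\nu,\qquad\nu\le KF_0,\tag{4.2}$$
where $k\ge1$, $0<p\le1$, $b\ge0$, and $\nu$ is a probability measure. Every spread-out law satisfies it for some choice of parameters, because one of its convolution powers has a uniform component. If $F$ has a density, then $F\ll F_0$. In that case one may take $k=1$, $p=1/2$ and $b=0$, with some finite $K$.

**Lemma 4.5.** *Under (4.2), for all $t\ge0$ and all integers $j\ge0$,*
$$d(3t)\le K\alpha(t)+\bar F_0(t)+2(1-p)^j+2\,\mathbb P_0(T_{kj}>t).$$

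*Proof.* Group the cycles in blocks of $k$. By splitting, we may mark each block with probability $p$, independently across blocks, so that the length of a marked block has law $\delta_b*\nu$.

Let $I$ be the index of the first marked block, and put $S=T_{k(I-1)}+b\le T_{kI}$. Given $S$, the epochs $T_{kI}-S,\ T_{kI+1}-S,\dots$ form a renewal process with delay $\nu$. If $S\le t$, the law of its residual life at time $2t-S$ is within $K\alpha(t)$ of $F_0$, by Lemma 2.2(4). This residual life equals $R(2t)$ when $T_{kI}\le t$. Therefore
$$\|\delta_0P_{2t}-F_0\|\le K\alpha(t)+2\,\mathbb P_0(T_{kI}>t).$$
Split according to whether $I>j$, and apply Lemma 2.2(3). ∎

**Theorem 4.6 (The exponential rate).** *Let $F$ have finite mean.*

1. *For all $t\ge0$, $\ \alpha(t)\le480\,e^{-t/(36\tau)}$.*
2. *Conversely, suppose that $\alpha(t)\le Qe^{-\varepsilon t}$ for all $t\ge0$, where $Q\ge2$ and $\varepsilon>0$. Then $\varepsilon\le62\log_2(Q)/\tau$.*
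3. *Under (4.2), for all $t\ge0$,*
$$e(t)\le d(t)\le484K\,e^{-t/(108\tau)}+6\,e^{-pt/(12k\mu)}.$$

*Proof.* In parts 1 and 3 we may assume $\tau<\infty$.

For $t\ge4\tau$ we have $\bar F_0(t)\le2e^{-4}$ and $\bar F(t)/\mu\le1/t$. Lemma 4.2 gives $\gamma(t)\ge1/(4\tau)$, so $D(t)\le3e^{-t/(2\tau)}$. Theorem 3.4 proves part 1 for $t\ge72\tau$. For smaller $t$ the bound exceeds one.

For part 2, put $s=\log_2(Q)/\varepsilon$. Since $\alpha\le1$, the hypothesis implies $\alpha(t)\le2e^{-t/s}$. Then $\bar F_1(t)\le8e^{-t/(2s)}$, and integration gives $\hat F_1(1/(18s))\le2$. Thus $\ell\le18s$.

Also $\alpha(4s)\le1/16$. For $|\omega|\ge1/\ell$, Lemma 4.4 then gives $\mu/|1-\varphi(\omega)|\le2(4s+\ell)\le44s$. Hence $\tau\le62s$.

For part 3, take $j=\lfloor t/(4k\mu)\rfloor$ in Lemma 4.5. Then $(1-p)^j\le3e^{-pt/(4k\mu)}$, and by (4.1),
$$\mathbb P_0(T_{kj}>t)\le e^{-t/\ell}(1+2\mu/\ell)^{kj}\le e^{-t/(2\ell)}.$$
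Use part 1 and $K\ge1$, and replace $t$ by $t/3$. ∎

Part 3 makes the exponential convergence theorem of [7] explicit under its original hypotheses. These hypotheses imply $\tau<\infty$, by the Riemann–Lebesgue lemma. Since $\alpha(2t)\le3d(t)$, part 2 also limits every exponential bound on $d$.

**Remark 4.7.** Warm-start convergence does not need a spread-out law. The Cantor distribution is bounded and satisfies $\limsup_{|\omega|\to\infty}|\varphi(\omega)|<1$, so $\tau<\infty$ and $\alpha$ decays exponentially. However, all its convolution powers are singular, so $d\equiv1$. Some regularity is therefore necessary in the zero-delayed upper bounds.

# 5. The Fastest Renewal Process

We now ask how fast convergence can be. The first step shows that the roots also limit the RRS error, although this error may be smaller than $d(t)$.

**Lemma 5.1.** *Let $F$ be non-lattice and let $\varepsilon>0$. Suppose that $e(t)=O(e^{-\varepsilon t})$ and that $\hat F(x)<\infty$ for all $x<\varepsilon$. Then $a$ has no zero in $\operatorname{Re}z<\varepsilon$.*

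*Proof.* For a Borel set $S$,
$$\mathbb P_0(W_{N(t)}\in S)=\int_SU((t-w,t])\,F(dw).\tag{5.1}$$
Let $I_S(z)=\int_0^\infty e^{zt}\,[\mathbb P_0(W_{N(t)}\in S)-F_1(S)]\,dt$. Transforming (5.1) gives, for $\operatorname{Re}z<0$,
$$(1-\hat F(z))\,(zI_S(z)-F_1(S))=\int_S(e^{zw}-1)\,F(dw).$$
Both sides are analytic on $\operatorname{Re}z<\varepsilon$, so the identity holds there. At a zero of $a$, the right side vanishes for every $S$. Then $e^{zW}=1$ almost surely with $z\neq0$, so $F$ is lattice. ∎

The Dickman function is the continuous function with $\rho=1$ on $[0,1]$ and $x\rho'(x)=-\rho(x-1)$ for $x>1$. It is positive and nonincreasing. It satisfies $\rho(x)\le1/\lfloor x\rfloor!$ and
$$\int_0^\infty e^{zx}\rho(x)\,dx=\exp\Big(\gamma_{\rm E}+\int_0^1\frac{e^{zx}-1}x\,dx\Big),\tag{5.2}$$
where $\gamma_{\rm E}$ is Euler's constant [23, Chapter III.5].

**Theorem 5.2 (Speed limit).** *Let $F$ be non-lattice with $\mu_2<\infty$, and put $m=\mu_2/(2\mu)$. Then*
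$$\Lambda:=\liminf_{t\to\infty}\frac{-\log e(t)}{t\log t}\le\frac1m .$$
*Equality holds if and only if $\bar F(x)=\rho(x/m)$ for all $x\ge0$. For that law,*
$$e(t)\le d(t)\le\exp\Big(-\frac tm\log t+O(t)\Big).$$
*The inequality and its equality case also hold with $d$ in place of $e$.*

*Proof.* In this proof, constants may depend on $F$ and on the parameter $b$. Assume $\Lambda>0$, and fix $b>1/\Lambda$.

*Step 1: growth of $a$.* Fix $\theta>0$. By the elementary renewal theorem, $U([0,t])\le(1+\theta)t/\mu$ for large $t$. Taking $S=((1+2\theta)t,\infty)$ in (5.1) gives
$$e(t)\ge\frac{\theta t}\mu\,\bar F((1+2\theta)t).$$
Since $\theta$ is arbitrary, $\liminf_{x\to\infty}-\log\bar F(x)/(x\log x)\ge\Lambda$.

Hence $\bar F(x)\le C\exp(-x-b^{-1}x\log x)$ for all $x>0$. So $a$ is entire. Maximizing $rx-b^{-1}x\log x$ over $x$ gives
$$\log a(r)\le Ce^{br}\qquad(r\ge0).$$
By Lemma 5.1, $a$ has no zeros, and so $\Phi$ is entire.

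*Step 2: growth of $\Phi$.* Let $z=x+i\omega$ with $x\ge-1$, and let $z_0=-1+i\omega$. The function $v=\log(a(x+1)/|a|)$ is nonnegative and harmonic on the disc of centre $z_0$ and radius $x+2$.

By Lemma 2.3, $|a(z_0)|\ge a(-1)/|z_0|$. Thus $v(z_0)\le Ce^{bx}+C+\log|z_0|$, and (2.1) gives $|\Phi(z)|\le2(x+2)v(z_0)$. For $x\le-1$, Lemma 2.3 gives $|\Phi(z)|\le2$. On the whole plane, therefore,
$$|\Phi(z)|\le C(1+|z|)^2\,e^{b\max(\operatorname{Re}z,0)}.$$
By the Paley–Wiener–Schwartz theorem [12, Theorem 7.3.1], an entire function with this growth is the Laplace transform of a Schwartz distribution supported in $[0,b]$.

*Step 3: positivity.* Let $H=\sum_{n\ge1}F^{*n}/n$ be the harmonic renewal measure [10]. For $\operatorname{Re}z<0$ we have $1-\hat F=e^{-\hat H}$, and hence
$$\Phi(z)=-\frac1z-\hat H'(z)=\int_0^\infty e^{zx}\,\big(dx-xH(dx)\big).\tag{5.3}$$
By uniqueness of transforms, the signed measure in (5.3) vanishes on $(b,\infty)$. So (5.3) holds for all $z$. At $z=0$ it reads
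$$m=\Phi(0)=b-\int_{[0,b]}xH(dx)\le b .$$
Letting $b\downarrow1/\Lambda$ proves $\Lambda\le1/m$.

Suppose now that $\Lambda=1/m$. The same limit shows that $H$ has no mass in $(0,m]$ and equals $dx/x$ on $(m,\infty)$. Then $\Phi(z)=\int_0^me^{zx}dx$. By (5.2), the density $\bar F(x)/\mu$ of $F_0$ is proportional to $\rho(x/m)$. Since $\bar F(0+)=\rho(0)=1$, we get $\bar F(x)=\rho(x/m)$.

*Step 4: the Dickman law attains the bound.* By scaling, take $\bar F=\rho$. Then (5.2) and (5.3) give $m=1$ and $H(dx)=\mathbb I(x>1)\,dx/x$.

Differentiating $\hat U=e^{\hat H}$ shows that $xU(dx)$ is the convolution of $xH(dx)$ with $U$. Hence $U=\delta_0+u(x)\,dx$, where $u=0$ on $(0,1)$ and
$$xu(x)=U([0,x-1])\qquad(x\ge1).$$
All cycles have length at least one, so $0\le u\le1$. Also $xu'(x)=u(x-1)-u(x)$ for $x>1$, $x\ne2$.

Let $M_j$ be the essential supremum of $|u'|$ on $(j,\infty)$. Then $M_1\le1$, and $M_j\le M_{j-1}/j$ for $j\ge2$. So $u$ has a limit, which must be $1/\mu$, and $|u(x)-1/\mu|\le C/\lfloor x\rfloor!$. Finally,
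$$2d(t)=\rho(t)+\int_0^t\rho(t-s)\,|u(s)-1/\mu|\,ds+\bar F_0(t).$$
Stirling's formula and the inequality $s\log s+(t-s)\log(t-s)\ge t\log(t/2)$ bound the right side by $\exp(-t\log t+O(t))$.

The assertions about $d$ follow because $e\le d$. ∎

The function $u$ in Step 4 is Buchstab's function, and its estimate there is classical [23, Chapter III.6]. Rates of the form $t\log t$ also govern the tails of infinitely divisible laws [21, Theorem 26.1] and the oscillation results of Granville and Soundararajan [9]. To our knowledge, the extremal property in Theorem 5.2 is new.

**Remark 5.3.** For $\bar F=\rho$, the bound $D(4t)\le60d(t)$ forces $\gamma(t)\ge c\log t$ for large $t$. On the other hand, $\tau(t)\ge1$ for $t\ge1$, by (4.1). So the logarithm in Theorem 4.3 is necessary.

# 6. Some Applications

We evaluate $\tau$ for two standard classes of laws and then return to sampling.

## 6.1 Bounded and Log-Concave Densities

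**Proposition 6.1.** *If $F$ has a density bounded by $B$, then $\tau\le C(B\mu)^2\ell$.*

*This is sharp throughout the range of the parameters. For all $1\le\kappa\le L$, there is a law with density at most $B=1$, with $\mu\asymp\kappa$ and $\ell\asymp L$, for which $\tau\ge c\kappa^2L$.*

*Proof.* Assume $\ell<\infty$. Let $\omega\ge1/\ell$ and $\delta=|1-\varphi(\omega)|$, so that $\mathbb E(1-\cos\omega W)\le\delta$. Recall that $B\mu\ge1/2$.

Suppose first that $\omega\mu\ge1/4$, and put $\theta=1/(52B\mu)$. The set of $x\in[0,2\mu]$ for which $\omega x$ is within $\theta$ of $2\pi\mathbb Z$ has length at most $13\theta\mu$. Its probability is therefore at most $1/4$. Since $\mathbb P(W\le2\mu)\ge1/2$, we get $\delta\ge(1-\cos\theta)/4$. Hence $\mu/\delta\le C(B\mu)^2\mu\le C(B\mu)^2\ell$.

Suppose next that $\omega\mu<1/4$. With probability at least $1/4$ we have $1/(2B)\le W\le4\mu$, and then $\sin\omega W\ge\omega/(4B)$. Thus
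$$\mathbb E[\sin\omega W;\ \omega W\le\pi]\ge\frac\omega{16B}.$$
By the inequalities of Cauchy–Schwarz and Markov,
$$\big|\mathbb E[\sin\omega W;\ \omega W>\pi]\big|\le\sqrt{2\delta\,\omega\mu/\pi}.$$
It follows that $\omega/(16B)\le\delta+\sqrt{\omega\mu\delta}$. This gives $\mu/\delta\le1024(B\mu)^2/\omega$, which completes the upper bound.

For sharpness, take $W=\xi+L\zeta$. Here $\xi$ is uniform on $(0,1)$, and $\zeta$ is an independent Bernoulli variable of mean $p=\kappa/L$. Then $\mu=\kappa+1/2$. By (4.1) and $W\le2L$, we have $0.9L\le\ell\le3L$.

Let $\omega=2\pi/(L+1/(2p))$, so that $\omega\ge1/\ell$. Modulo $2\pi$, the variable $\omega W$ equals $\omega(\xi-\zeta/(2p))$. The latter has mean zero and variance at most $\omega^2/(3p)$. Hence $|1-\varphi(\omega)|\le\omega^2/(6p)$, and $\tau\ge c\kappa^2L$. ∎

**Theorem 6.2.** *If $F$ has a log-concave density, then $\tau\asymp\mu^3/\sigma^2$. Moreover,*
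$$d(t)\le Ce^{-c\sigma^2t/\mu^3}\quad\text{for all }t\ge0,\qquad d(t)>\frac1{48}\quad\text{for }t<\frac{\mu^3}{120\,\sigma^2}.$$

*Proof.* We use four standard facts [3, 15]. A log-concave density with variance $\sigma^2$ is at most $1/\sigma$. It gives mass at least $1/e$ to $[\mu,\infty)$. On the half-line it satisfies $\mathbb EW^j\le j!\,\mu^j$. Its convolution powers are log-concave.

The moment bound gives $\sigma\le\mu$ and $\ell\le4\mu$. Proposition 6.1 then yields $\tau\le C\mu^3/\sigma^2$.

In the other direction, a Taylor expansion about $W=\mu$ shows that every law of finite variance satisfies
$$|1-\varphi(2\pi/\mu)|\le2\pi^2\sigma^2/\mu^2,\qquad\text{and hence}\qquad\tau\ge\frac{\mu^3}{2\pi^2\sigma^2}.\tag{6.1}$$

Now let $k=\lceil\mu^2/\sigma^2\rceil$. The law $F^{*k}$ has variance in $[\mu^2,2\mu^2]$ and density at most $1/\mu$. By Chebyshev's inequality, seven consecutive intervals $[j\mu,(j+1)\mu)$ carry at least $3/4$ of its mass. One of them therefore has mass $p\ge1/10$.

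The density of $F_0$ is at least $1/(e\mu)$ on $[0,\mu]$, so (4.2) holds with $K=10e$. Theorem 4.6(3) gives the upper bound on $d$.

Finally, suppose $d(t)\le1/48$. Then $\alpha(2t)\le1/16$. Also $t\ge\mu/2$, because $d(t)\ge\bar F_0(t)\ge1-t/\mu$. Lemma 4.4 and (6.1) give
$$3t\ge2t+\frac\mu{2\pi}\ge\frac{\mu^3}{4\pi^2\sigma^2}.$$
Since $12\pi^2<120$, the proof is complete. ∎

## 6.2 Comparison with the Independence Sampler

Suppose that the weights are non-lattice, with essential supremum $M<\infty$. The worst-case error of the Independence Sampler decays with exponent $r_{\rm IS}=-\log(1-\mu/M)$ per proposal [18, 24]. RRS uses asymptotically $t/\mu$ proposals, so its exponent per proposal is
$$r_{\rm RRS}=\mu\liminf_{t\to\infty}\frac{-\log e(t)}t .$$
Let $\chi^2=\sigma^2/\mu^2$. This is the chi-squared divergence of the target from the proposal.

**Corollary 6.3.** *For bounded non-lattice weights,*
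$$r_{\rm RRS}\le C\,\frac\mu\tau\log\Big(2+\frac M\tau\Big)\qquad\text{and}\qquad r_{\rm RRS}\le C\chi^2\log\Big(2+\frac{M\chi^2}\mu\Big).$$
*If $W$ has a density, then $r_{\rm RRS}\ge\mu/(108\tau)$. If that density is log-concave, then $r_{\rm RRS}\ge c\chi^2$.*

*Proof.* Lemma 5.1 gives $r_{\rm RRS}\le\mu\gamma(M)$. Apply Theorem 4.3 with $t=M$, and then (6.1). The lower bounds follow from Theorem 4.6(3), with $k=1$ and $p=1/2$, and from Theorem 6.2. ∎

**Example 6.4.** Any density $g$ on $(0,\infty)$ with finite mean is the weight density for the target $f_\propto(x)=xg(x)$.

- If $g$ is uniform on $[1-h,1+h]$ with $0<h\le1/2$, then $r_{\rm RRS}\asymp h^2$ and $r_{\rm IS}=\log(1+1/h)$. Here a better proposal lowers the exponent of RRS.
- If $g$ is $\mathrm{Exp}(1)$ conditioned on $[0,M]$, then $r_{\rm RRS}\ge c$ and $r_{\rm IS}\sim1/M$ as $M\to\infty$.

So either method can have the larger exponent, by an arbitrarily large factor. This answers the comparison question raised in [7].

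**Example 6.5.** Take $g(x)=\rho(x-1)/x$ and $f_\propto(x)=\rho(x-1)$ for $x>1$. The weights have the Dickman law. They are unbounded, so the Independence Sampler is not geometrically ergodic. RRS uses at most $t+1$ proposals and has error at most $\exp(-t\log t+O(t))$.

# 7. Conclusions

From a warm start, the distance of a renewal process to stationarity is determined by the length-biased tail and the leading root of the truncated characteristic equation. This holds at every time and for every law with finite mean, up to absolute constants in the prefactor and in the time variable. For the zero-delayed start it holds for bounded densities, with the additional factor $\sqrt{B\mu}$. For all spread-out laws with an exponential moment, Theorem 4.6 gives an explicit bound from which the RRS threshold can be chosen.

Theorem 5.2 gives the limit of what RRS can achieve with non-lattice weights of finite variance. Write $n=t/\mu$, and let $n_{\rm eff}=n\mu^2/\mu_2$ be the usual effective sample size. Along a sequence of thresholds tending to infinity, the error is at least $n^{-(2+o(1))n_{\rm eff}}$. Only Dickman weights keep the error at that level for all large thresholds.

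The numerical constants are not optimized. The finite-time lower bounds concern $\alpha$ and $d$. For the RRS output, which may be closer to its limit than the age process is, the lower bounds we prove are asymptotic. We have not treated renewal sequences in discrete time.
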